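# Algorithmics and Complexity of Online Task Offloading without the Communication Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an edge-cloud environment, computation and communication costs change over time, and moving a task has a price. We study this online offloading problem for $n$ tasks of equal size, uncapacitated sites and an oblivious adversary. For two sites and arbitrary nonnegative computation and pairwise communication costs, we give a randomized $O(\log^{11}n)$-competitive algorithm. It needs no communication assumption, symmetry or submodularity, and it improves on the $O(n^2)$ bound for metrical task systems. For $k$ servers in a metric network with distances in $[1,\Lambda]$, where communication and migration costs are proportional to distance, we obtain the ratio $O(\log k\,\log^7(nk\Lambda))$. Lastly, we classify all finite families of constraint types on two sites that include pinning and co-location. The optimal ratio is polylogarithmic if the family has a near-unanimity polymorphism, and is $2^{\Omega(\sqrt{\log n})}$ otherwise. This lower bound holds for any fixed number of sites.

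## I. Introduction

Applications such as autonomous driving consist of many communicating tasks, each of which can run near the user or in the cloud. In the heterogeneous model of Du et al. [2], a task has one computation cost for each side. A link has four communication costs $(l^1,l^2,l^3,l^4)$, for edge–edge, edge–cloud, cloud–edge and cloud–cloud placement.

Guo, Lin, Xu and Li [1] asked which cost structures make this model tractable. They proposed the *communication assumption* $l^4\le l^2,l^3$ as the dividing line, with submodular minimization as the algorithm. That assumption alone does not give submodularity: the link $(1,0,0,0)$ satisfies it and encodes Vertex Cover. A link is submodular exactly when $l^1+l^4\le l^2+l^3$.

We ask the same question for a running system. The model of [1] charges for transferring a task, and merges this charge into the computation cost. When workloads change, transfers couple successive decisions, which must be made without knowing the future. We show that polylogarithmic competitive ratios are nevertheless possible, far outside the submodular case.

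### A. Related Work

Online offloading is a metrical task system [3] with $2^n$ states, or $k^n$ states for $k$ servers. The algorithm of Bubeck et al. [4] therefore gives the ratios $O(n^2)$ and $O(n^2\log^2k)$. With unrestricted cost functions on $2^n$ states, $\Omega(n)$ is unavoidable [5].

For submodular costs, convex function chasing [6] applied to the Lovász extension gives $O(n)$. Christianson [7] proved that general convex chasing has a linear lower bound in every norm.

Polylogarithmic guarantees are known for approximately chasing packing-covering constraints [8] and for submodular *maximization* [9]. Online balanced partitioning [10] has capacities but no computation costs, and admits a polylogarithmic ratio for ring demands with augmentation [11]. None of these results covers our models.

Offline, our two models correspond to Min 2CNF Deletion [12] and metric labeling [13]. Near-unanimity polymorphisms are known to be necessary for constant-factor offline approximation unless P = NP [14], [15]. Our lower bound is unconditional and concerns polylogarithmic online ratios.

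### B. Our Contributions

All results are for randomized algorithms, equal task sizes and uncapacitated sites.

- For two sites and arbitrary link costs, we give an $O(\log^{11}n)$-competitive algorithm (Theorem 12).
- For metric networks with arbitrary computation costs, we give an $O(\log k\log^7(nk\Lambda))$-competitive algorithm (Theorem 14).
- We prove a $2^{\Omega(\sqrt{\log n})}$ lower bound for every finite constraint family with pinning and co-location that has no near-unanimity polymorphism (Theorem 2). For two sites this yields a dichotomy (Theorem 15).

To our knowledge, no ratio subpolynomial in $n$ was previously published for either of the first two models.

## II. Preliminaries

There are a set $V$ of $n\ge2$ tasks, a finite set $D$ of at least two sites, and an initial placement $X_0\in D^V$. In round $t$ the algorithm sees a *request* $f_t:D^V\to[0,\infty]$ that is finite somewhere. It chooses $X_t$ and pays $f_t(X_t)$ plus the cost of migrating from $X_{t-1}$. Infinite costs express requirements such as latency constraints, and $0\cdot\infty=0$.

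An algorithm is *$C$-competitive* if, on every request sequence fixed in advance, its expected cost is at most $C\cdot\mathrm{OPT}$ plus a term independent of the requests. Here $\mathrm{OPT}$ is the cost of the best sequence of placements. We consider three models. In each, the links and their costs may change in every round.

- **Offloading-2.** Here $D=\{edg,cld\}$ and moving a task costs 1. Requests have the form $\sum_i w_i(X(i))+\sum_{i,j}l_{ij}(X(i),X(j))$, with arbitrary entries in $[0,\infty]$.
- **Offloading-Net.** Here $D$ consists of $k$ servers with a metric $\mathrm{dist}$ whose nonzero values lie in $[1,\Lambda]$. Moving a task costs the distance moved. Requests have the form $\sum_iw_i(X(i))+\sum_{i,j}l_{ij}\,\mathrm{dist}(X(i),X(j))$, with arbitrary $w_i(a),l_{ij}\in[0,\infty]$.
- **Offloading($\Gamma$).** Here $\Gamma$ is a fixed finite family of relations on $D$ that contains equality (co-location) and all singletons (pinning). Moving a task costs 1. A request lists constraints $(X(i_1),\dots,X(i_r))\in R$, with $R\in\Gamma$ and weights in $[0,\infty]$. It charges the total weight of the violated constraints.

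A task of integer size $m_i$ can be replaced by $m_i$ unit tasks tied together by infinite costs. Our upper bounds therefore hold for such sizes, with $\sum_im_i$ in place of $n$.

**Definition 1.** An operation on $D$ is a *polymorphism* of $\Gamma$ if every relation of $\Gamma$ is closed under its coordinatewise application. An operation of arity at least 3 is *near-unanimity* (NU) if it returns $a$ whenever all but at most one of its arguments equal $a$.

Randomization and a logarithmic loss are both necessary in Offloading-2. On a path of tasks with $l^2=\infty$, the feasible placements form a line of $n+1$ states, and a request can price these states arbitrarily. Hence deterministic algorithms have ratio $\Omega(n)$ [3], and randomized ones have ratio $\Omega(\log n)$ [5].

## III. Hardness of Online Offloading

**Theorem 2.** *If $\Gamma$ has no NU polymorphism, then every randomized algorithm for Offloading($\Gamma$) has competitive ratio $2^{\Omega(\sqrt{\log n})}$.*

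A *register* is a tuple of a constant number of tasks. A *switch* is a relation $S(s,u,v)$ on three registers that can be enforced by $\Gamma$-constraints with auxiliary tasks. Each register has two distinguished values called 0 and 1, the same for $u$ and $v$, and we require:

1. $S$ contains $(0,0,0)$, $(0,1,1)$ and $(1,0,1)$.
2. There is no sequence $0=u_0,\dots,u_m=1$ with $S(0,u_{i-1},u_i)$ for all $i$.

**Lemma 3.** *If $\Gamma$ has no NU polymorphism, then it has a switch.*

*Proof.* Let registers hold tables of binary operations on $D$, with 0 and 1 the projections $x$ and $y$. Let $S$ consist of the triples
$$\big(t(x,y,x),\ t(x,x,y),\ t(x,y,y)\big),$$
where $t$ ranges over the ternary polymorphisms. It is enforced by auxiliary tasks that hold the table of $t$. The three projections give property 1.

A sequence violating property 2 gives polymorphisms with
$$t_i(x,y,x)=x,\quad t_1(x,x,y)=x,\quad t_i(x,y,y)=t_{i+1}(x,x,y),\quad t_m(x,y,y)=y.$$
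These are directed Jónsson operations, so the polymorphisms generate a congruence distributive variety [16]. By Barto's theorem [17], a finite family of relations on a finite set with this property has an NU polymorphism. ∎

Theorem 2 now follows from the next lemma. Its construction combines local decoding of polynomials with a series-parallel gadget like those used for label cut [18].

**Lemma 4.** *If $\Gamma$ has a switch, then the competitive ratio of Offloading($\Gamma$) is $2^{\Omega(\sqrt{\log n})}$.*

*Proof.* Take a large $m$, put $T=2^m$, and choose a prime $Q\in[T^5,2T^5]$. Let $z_1,\dots,z_T$ enumerate $\{0,1\}^m\subseteq\mathbb F_Q^m$. We use the following registers.

- There is a *point flag* $(z,a)$ for each $z\in\mathbb F_Q^m$ and $a\in\mathbb F_Q$.
- There is a *line flag* $(t,\ell,g)$ for each $t$, each line $\ell\ni z_t$, and each polynomial $g$ of degree at most $m$ on $\ell$.

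Flags start at 0, and a flag is *raised* when its value is not 0.

Draw a switch $S(s,u,v)$ as an arc from $u$ to $v$ labelled $s$. For each $(t,\ell)$ and $z\in\ell\setminus\{z_t\}$, build a network of $Q$ blocks in series, with its ends pinned to 0 and 1. Block $a$ has two parallel branches. One is a single arc labelled $(z,a)$. The other is a path with one arc labelled $(t,\ell,g)$ for each $g$ with $g(z)=a$. By property 2, in any feasible placement some block has a raised flag on both branches.

Let $M$ be the total number of tasks outside the flags. Using copies tied by equality, give each point flag weight $TM$ and each line flag weight $(Q-1)M$. Then $n=Q^{O(m)}=2^{O(m^2)}$.

The adversary draws a uniformly random multilinear polynomial $P$, so the values $P(z_t)$ are independent and uniform. Request $t$ enforces the ties and the networks with index $t$. It also pins to 0 all flags $(t,\ell,g)$ with $g(z_t)\ne P(z_t)$.

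Offline, set exactly the flags $(z,P(z))$ and $(t,\ell,P|_\ell)$ to 1. In each network, one block has exactly one raised flag per branch and the other blocks have none. By property 1 this extends to a single placement satisfying all requests. Thus $\mathrm{OPT}=O(B)$, where $B=Q^mTM$.

Now fix a deterministic algorithm, and let $F_t$ be the set of point flags it has raised before round $t$. If $|F_t|>T(Q^m-1)/2$, it has already paid $\Omega(TB)$. Otherwise, at least half of the punctured lines $\ell\setminus\{z_t\}$ carry at most $T(Q-1)$ flags of $F_t$.

On such a line, call $g$ *popular* if $(z,g(z))\in F_t$ for at least $(Q-1)/(2T)$ points $z$. Distinct polynomials agree in at most $m$ points. So $4T^2$ popular polynomials would use at least $2T(Q-1)-8mT^4>T(Q-1)$ flags, which is impossible. Since $P(z_t)$ is independent of $F_t$, with probability at least $1-4T^2/Q\ge1/2$ every popular $g$ is pinned to 0.

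In that case the algorithm has either at least $T$ raised flags $(t,\ell,\cdot)$, or at least $(Q-1)/2$ newly raised point flags on the punctured line. Either costs at least $TM(Q-1)/2$. These charges are disjoint over lines and rounds, so the round is charged $\Omega(B)$ in expectation.

Hence the total expected cost is $\Omega(TB)$. Pinning all tasks back to the start and repeating removes any additive term. By Yao's principle the ratio is $\Omega(T)$, and idle tasks extend the bound to all large $n$. ∎

**Corollary 5.** *With one cloud and two edge servers, the ratio is $2^{\Omega(\sqrt{\log n})}$ even for computation costs and symmetric pairwise communication costs that vanish on co-located tasks.*

*Proof.* Restrict $u,v$ to the edge servers $e_1,e_2$, which serve as 0 and 1. Add a task $z$, and forbid each of the pairs $u,z$ and $z,v$ to occupy different edge servers. Require that $z$ be in the cloud exactly when $s$ is. Taking $e_1$ and the cloud as the values 0 and 1 of $s$ gives a switch. ∎

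## IV. Tracking a Moving Metric

Our algorithms maintain a metric that forecasts the offline solution. The forecast has small service cost, but it may fluctuate without bound. This section shows how to follow it cheaply, with errors that nearly agree at nearby points.

### A. Forecasts and Bets

Let $U$ be a set of $N\ge4$ points with a distinguished point $\bot$, and let $L=\lceil\log_2N\rceil$. Let $\mathcal N$ be the set of pseudometrics $\rho$ on $U$ of diameter at most 1 and of negative type. The latter means that $\sum a_ua_v\rho_{uv}\le0$ whenever $\sum a_u=0$. The cut metric $\rho^Y$ of any $Y\subseteq U$ lies in $\mathcal N$. We write $p_u=\rho_{u\bot}$.

A *state* is a pair $(\rho,G)$, where $\rho\in\mathcal N$ and the *signal* $G\in[0,1]^U$ satisfies $|G_u-G_v|\le\rho_{uv}$. In one step of a state sequence, new values are primed and $\Delta$ denotes new minus old. A quantity is *predictable* if it is determined by the states before the step.

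**Definition 6.** A *bet of size $K$* is an expression
$$\sum_{u,v}\lambda_{uv}\Delta\rho_{uv}+\sum_u\xi_u\Delta G_u$$
with predictable coefficients, where $|\xi_u|\le K$ for all $u$, $\lambda_{uu}=0$, and $\sum_v(|\lambda_{uv}|+|\lambda_{vu}|)\le K$ for all $u\ne\bot$. It is a *metric bet* if $\xi=0$. For a per-step quantity $A$, we write $A\preceq K$ if some rule for placing bets of size $K$ makes the sum of the bets at least the sum of $A$, on every finite sequence that ends in its initial state.

Such bounds add, and $\pm\Delta\Phi\preceq0$ for every function $\Phi$ of the state. The next lemma turns them into competitive guarantees. It follows the idea of defensive forecasting [19], with each step solving a variational inequality in expectation as in [20].

**Lemma 7.** *Encode placements by subsets of $U\setminus\{\bot\}$, and let $\mathcal M\subseteq\mathcal N$ be a compact convex set containing their cut metrics. Suppose each request has a lower semicontinuous convex extension $\bar f_t:\mathcal M\to[0,\infty]$. Let $A_t\ge0$ be determined by $\rho_0,\dots,\rho_t\in\mathcal M$, with $A\preceq K$ by metric bets. Then one can choose $\rho_t$ online, starting from $\rho^{X_0}$, so that for all placements $Y_0=X_0,Y_1,\dots,Y_T$,*
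$$\mathbb E\sum_t\big(\bar f_t(\rho_t)+A_t/K\big)\le\sum_t\big(f_t(Y_t)+2|Y_t\triangle Y_{t-1}|\big)+2.$$

*Proof.* Let $\lambda_t$ be the bet placed after $\rho_t$, divided by $K$. Write $\lambda_t[\rho]$ for its value if we choose $\rho_t=\rho$. Let $\rho^1$ minimize $\bar f_t$, and iterate
$$g^s=\lambda_{t-1}-\lambda_t[\rho^s],\qquad \rho^{s+1}=\arg\min_{\rho\in\mathcal M}\ \bar f_t(\rho)+\langle g^s,\rho\rangle+\frac{\|\rho-\rho^s\|_2^2}{2\beta}.$$
By strong convexity, for every $\rho\in\mathcal M$,
$$\bar f_t(\rho^{s+1})+\langle g^s,\rho^s-\rho\rangle\le\bar f_t(\rho)+\frac{\|\rho-\rho^s\|_2^2-\|\rho-\rho^{s+1}\|_2^2}{2\beta}+\frac\beta2\|g^s\|_2^2.$$
Here $\|g^s\|_2\le2N$ and $\mathcal M$ has diameter at most $N$. Take $S=4N^4t^4$ and $\beta=1/(2\sqrt S)$, and draw $\rho_t$ uniformly from $\rho^1,\dots,\rho^S$. Put $d_t=\rho_t-\rho^{Y_t}$. Averaging over $s$, and using $\bar f_t(\rho^1)\le\bar f_t(\rho^{S+1})$, gives
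$$\mathbb E\big[\bar f_t(\rho_t)+\langle\lambda_{t-1}-\lambda_t,d_t\rangle\big]\le f_t(Y_t)+t^{-2}.\tag{1}$$

For the analysis, append $\rho_{T+1}=\rho_0$ and $Y_{T+1}=Y_0$. Then $d_0=d_{T+1}=0$, and summation by parts yields
$$\sum_{t\le T}\frac{A_t}K\le\sum_{t\le T}\langle\lambda_{t-1}-\lambda_t,d_t\rangle+\sum_{t\le T+1}\langle\lambda_{t-1},\rho^{Y_t}-\rho^{Y_{t-1}}\rangle.$$
The last sum is at most $\sum_{t\le T+1}|Y_t\triangle Y_{t-1}|\le2\sum_{t\le T}|Y_t\triangle Y_{t-1}|$. Combining this with (1) proves the lemma. ∎

### B. Smoothing Kernels

Put $\mathrm{kl}(a,a')=a\ln(a/a')-a+a'\ge0$. We will use the inequality
$$|a'-a|\,|z|\le C\,\mathrm{kl}(a,a')+az^2/C\qquad(|z|\le C/2).\tag{2}$$
It holds because $\max_{a'}[s(a'-a)-\mathrm{kl}(a,a')]=a(-s-\ln(1-s))\le as^2$ for $|s|\le1/2$.

The following kernels are Sinkhorn scalings [21]. We write $\pi_u$ for row $u$.

**Lemma 8.** *For $r>0$ and $\rho\in\mathcal N$ there is a positive symmetric stochastic matrix $\pi=\pi(\rho,r)$ with the following properties, where only metric bets are used.*

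(a) $\pi_{uv}\le e^{-\rho_{uv}/r}$ *and* $\pi_{uw}\le e^{2\rho_{uv}/r}\pi_{vw}$. *Consequently* $\|\pi_u-\pi_v\|_1\le4\rho_{uv}/r$.

(b) $r\sum_{u,v}\mathrm{kl}(\pi_{uv},\pi'_{uv})\preceq2$.

(c) $r\sum_{u,v}\phi_{uv}\Delta\pi_{uv}\preceq O(L)$ *for all predictable* $\phi_{uv}\in[-1,1]$.

*Proof.* Set $\pi_{uv}=\exp(a_u+a_v-\rho_{uv}/r)$, where $a$ minimizes the strictly convex, coercive function $\frac12\sum\pi_{uv}-\sum a_u$. The rows then sum to 1. From $\pi_{uu}\le1$ we get $a_u\le0$. From $e^{-a_u}=\sum_we^{a_w-\rho_{uw}/r}$ we get $|a_u-a_v|\le\rho_{uv}/r$. This proves (a).

By the definition of kl,
$$\Delta\pi_{uv}=\pi_{uv}(\Delta a_u+\Delta a_v-\Delta\rho_{uv}/r)+\mathrm{kl}(\pi_{uv},\pi'_{uv}).\tag{3}$$
Summing gives $r\sum\mathrm{kl}=\sum\pi_{uv}\Delta\rho_{uv}-2r\Delta\sum a_u$, which proves (b).

For (c), we may take $\phi$ symmetric. Let $b_u=\sum_v\pi_{uv}\phi_{uv}$. By Schoenberg's theorem [22], the matrix $(e^{-\rho_{uv}/r})$ is positive semidefinite when $\rho$ has negative type. So the spectrum of $\pi$ lies in $[0,1]$, and
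$$\beta:=(I+\pi)^{-1}b=\tfrac12\sum_{s\ge0}\big((I-\pi)/2\big)^sb.$$
Term $s$ has sup norm at most $\min(1,2^{-s}\sqrt N)$. Hence $\|\beta\|_\infty=O(L)$.

Put $\psi_{uv}=\phi_{uv}-\beta_u-\beta_v$, so that $\sum_v\pi_{uv}\psi_{uv}=0$. The rows and columns of $\Delta\pi$ sum to zero, so (3) gives
$$r\sum\phi_{uv}\Delta\pi_{uv}=r\sum\psi_{uv}\Delta\pi_{uv}=-\sum\pi_{uv}\psi_{uv}\Delta\rho_{uv}+r\sum\psi_{uv}\,\mathrm{kl}(\pi_{uv},\pi'_{uv}).$$
The first term is a bet of size $O(L)$, and (b) bounds the second. ∎

### C. The Tracker

**Theorem 9.** *For each $\gamma\in(0,1]$, a deterministic online procedure outputs after every state a vector $y\in\mathbb R^U$ such that*

(T1) $|y_u-G_u|\le\gamma/L$;

(T2) $G_u-G_v-\gamma\rho_{uv}-2\gamma/N\ \le\ y_u-y_v\ \le\ (G_u-G_v+\gamma\rho_{uv})^+$;

(T3) $\|\Delta y\|_1\preceq O(L^6/\gamma)$.

Set $J=2L$, $\zeta=2^{-J}$, $r_j=2^{-j}$ and $\epsilon=\gamma/(6(J+1))$. Adjoin a root $*$ at distance 1 from every point. Let $\pi^0$ send every point to $*$, let $\pi^j=\pi(\rho,r_j)$ for $1\le j\le J$, and let $\pi^{J+1}=I$.

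A *cell* of level $j\in\{1,\dots,J+1\}$ is a pair $c=(v,w)$ with $v\in U$. Here $w=*$ if $j=1$, and $w\in U$ otherwise. Cells of different levels are distinct. Define
$$P^j_{uc}=\pi^j_{uv}\pi^{j-1}_{uw},\qquad \mu_c=\sum_uP^j_{uc},\qquad \kappa_j=\sum_{u,c}\mathrm{kl}(P^j_{uc},P'^j_{uc}),$$
with $\mathrm{kl}(0,0)=0$. At each level, the loads $\mu_c$ sum to at most 1 over the cells having a given point of $U$ in a given coordinate. Lemma 8(a) and the triangle inequality give
$$r_j\|P^j_u-P^j_v\|_1\le6(\rho_{uv}+\zeta),\qquad \mu_c\le Ne^{-\rho_c/(2r_j)}.\tag{4}$$

Moreover, for predictable $\phi_{uc}\in[-1,1]$,
$$r_j\kappa_j\preceq O(1),\qquad r_j\sum_{u,c}\phi_{uc}\Delta P^j_{uc}\preceq O(L).\tag{5}$$
The first bound holds because relative entropy is additive over products. For the second, write
$$\Delta P^j_u=\Delta\pi^j_u\otimes\pi^{j-1}_u+\pi^j_u\otimes\Delta\pi^{j-1}_u+\Delta\pi^j_u\otimes\Delta\pi^{j-1}_u.$$
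Lemma 8(c) handles the first two terms. By Pinsker's inequality, the third has total $\ell_1$ norm at most $\kappa_j$.

Collect the data of a point in the vector $g_u=(G_u,\epsilon r_1P^1_u,\dots,\epsilon r_{J+1}P^{J+1}_u)$, and put $g_*=0$. For predictable $\xi_u$ with $\|\xi_u\|_\infty\le1$,
$$\sum_u\langle\xi_u,\Delta g_u\rangle\preceq O(L),\qquad\sum_u\|\Delta g_u\|_1^2\preceq O(1).\tag{6}$$
The first bound follows from (5). By Cauchy–Schwarz and Pinsker, the second sum is at most $2\sum_u(\Delta G_u)^2+4\epsilon^2\sum_jr_j\kappa_j$. Now use (5) and the identity $(\Delta G_u)^2=\Delta(G_u^2)-2G_u\Delta G_u$.

For $c=(v,w)$ put $h_c=g_v-g_w$. Let $d=N^{O(1)}$ be the dimension of these vectors, and let $|\cdot|$ be the $\ell_q$ norm with $q=1+1/\ln d$. Then $|h|\le\|h\|_1\le e|h|$, and $\frac12|h|^2$ is $(q-1)$-strongly convex for this norm [23].

**Lemma 10.** *Fix a level $j$, and put $r=r_j$ and $R=4r\ln(2N^4)$. Let $\omega_c=\min(|\Delta h_c|^2/R,\ |\Delta h_c|)$. Then, summing over the cells of this level, $\sum_c\mu_c\omega_c\preceq O(L^3)$.*

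*Proof.* Let $\theta=N^{-3}$ and $\alpha=(q-1)/2=\Theta(1/L)$. By (4) we have $\|h_c\|_1\le2\rho_c+2r$, and hence
$$\mu_c\le\theta\,e^{-(|h_c|-R)/(4r)}.\tag{7}$$
We use the potential $\Phi=\sum_c(\mu_c-\theta)^+\varphi(h_c)$, where $\varphi(h)=\min(|h|,2R)^2/(2R)$.

Call a cell *heavy* if $\mu_c>\theta$ before the step. Fix a heavy cell and drop the index $c$. By (7), $|h|<R$, so $\xi=\nabla\varphi(h)$ has dual norm at most 1. We claim that
$$(\mu-\theta)\Delta\varphi\ge(\mu-\theta)\big(\langle\xi,\Delta h\rangle+\alpha\omega\big)-48r\,\mathrm{kl}(\mu,\mu').\tag{8}$$
If $|h'|\le2R$, this follows from strong convexity. Otherwise $\Delta\varphi\ge0$ and $\langle\xi,\Delta h\rangle+\alpha\omega\le3|h'|$. In that case (7) gives $\ln(\mu/\mu')\ge|h'|/(8r)\ge2$. Thus $\mathrm{kl}(\mu,\mu')\ge\mu|h'|/(16r)$, and (8) holds again.

Next, $|\Delta\varphi|\le2\min(|\Delta h|,R)$, so $(\Delta\varphi)^2\le4R\omega$. Applying (2) with $C=8R/\alpha$ gives
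$$|\Delta\mu\,\Delta\varphi|\le C\,\mathrm{kl}(\mu,\mu')+\alpha\mu\omega/2.$$
The cell's term of $\Phi$ changes by at least $(\mu-\theta)\Delta\varphi+\varphi\Delta\mu+\Delta\mu\Delta\varphi$. By (8), this is at least
$$(\mu-\theta)\langle\xi,\Delta h\rangle+\varphi\Delta\mu+\alpha(\mu/2-\theta)\omega-(C+48r)\,\mathrm{kl}(\mu,\mu').$$
For a cell that is not heavy, the change is at least $0\ge\alpha(\mu/2-\theta)\omega$.

The log-sum inequality gives $\sum_c\mathrm{kl}(\mu_c,\mu'_c)\le\kappa_j$. Summing over the cells,
$$\frac\alpha2\sum_c\mu_c\omega_c\le\Delta\Phi+\alpha\theta\sum_c\omega_c-\sum_{\rm heavy}(\mu_c-\theta)\langle\xi_c,\Delta h_c\rangle-\sum_{\rm heavy}\varphi(h_c)\Delta\mu_c+(C+48r)\kappa_j.$$
We bound the five terms in order.

- The first is $\preceq0$.
- The second is at most $(4N\theta/R)\sum_u\|\Delta g_u\|_1^2$. Since $R\ge1/(8N^2)$, it is $\preceq O(1)$ by (6).
- The third is $\preceq O(L)$ by (6), since each $\Delta g_u$ receives a coefficient of sup norm at most 2.
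- The last two are $\preceq O(L^2)$ by (5), since $\varphi=O(Lr)$ and $C=O(L^2r)$.

Dividing by $\alpha/2$ completes the proof. ∎

We now define the procedure. Each cell of level $j$ has a *buffer* $b_c\in[-\epsilon r_j,\epsilon r_j]$, initially 0. We maintain
$$x_u=G_u+\sum_{j,c}P^j_{uc}b_c.$$
By (4),
$$|x_u-G_u|\le\epsilon,\qquad|(x_u-G_u)-(x_v-G_v)|\le\gamma(\rho_{uv}+\zeta).\tag{9}$$
When the state changes, let $\sigma_u=\Delta G_u+\sum_{j,c}b_c\Delta P^j_{uc}$ and $\sigma_*=0$. This is how $x$ would move if the buffers stayed fixed. For $c=(v,w)$, put $\delta_c=\sigma_v-\sigma_w$. The new buffer $b'_c$ is $b_c-\delta_c$, clipped to its allowed interval.

**Lemma 11.** $\|\Delta x\|_1\preceq O(L^6/\gamma)$.

*Proof.* By telescoping, $\sum_{j,c}P^j_{uc}\delta_c=\sum_j(\pi^j\sigma-\pi^{j-1}\sigma)_u=\sigma_u$. Therefore
$$\Delta x_u=\sum_{j,c}P^j_{uc}(\delta_c+\Delta b_c)+\sum_{j,c}\Delta P^j_{uc}\Delta b_c.$$
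Level $j$ contributes at most $\sum_c\mu_co_c+Z$ to $\|\Delta x\|_1$. Here $o_c=|\delta_c+\Delta b_c|$ is the overflow, and $Z=\sum_{u,c}|\Delta P^j_{uc}||\Delta b_c|$.

Put $B=\epsilon r_j$ and $\nu_c=\min(\delta_c^2/B,|\delta_c|)$. Let $H(s)=s^2/(2B)$ for $|s|\le B$, and $H(s)=|s|-B/2$ otherwise. Its derivative is bounded by 1 and is $1/B$-Lipschitz, so
$$o_c+\frac{b_c'^2}{2B}=H(b_c-\delta_c)\le\frac{b_c^2}{2B}-\frac{b_c\delta_c}B+2\nu_c.$$
Let $E=\sum_c\mu_cb_c^2/(2B)$. Since $|\Delta(b_c^2)|/(2B)\le|\Delta b_c|$, we obtain
$$\sum_c\mu_co_c+Z\le-\Delta E+\sum_c\frac{b_c^2}{2B}\Delta\mu_c-\sum_c\mu_c\frac{b_c\delta_c}B+2\sum_c\mu_c\nu_c+2Z.$$

The energy $E$ starts at 0 and stays nonnegative, so $-\Delta E\preceq0$. The second term is $\preceq O(L)$ by (5).

All the $\sigma_u$ are inner products of $\Delta g_u$ with one predictable vector of sup norm at most 1. Hence the third term is $\preceq O(L)$ by (6). It also follows that $|\delta_c|\le e|\Delta h_c|$, so $\nu_c\le e^2(R/B)\omega_c$. As $R/B=O(L^2/\gamma)$, Lemma 10 gives $\sum_c\mu_c\nu_c\preceq O(L^5/\gamma)$.

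Finally, $|\Delta b_c|\le\min(|\delta_c|,2B)$. So (2) with $C=4B$ gives $Z\le4B\kappa_j+\frac12\sum_c\mu_c\nu_c$, and both terms have been bounded. Summing over the $J+1$ levels proves the lemma. ∎

*Proof of Theorem 9.* Requests may have infinite coefficients, so the term $\zeta$ in (9) must be removed from the upper bound. We use a fusion penalty as in convex clustering [24]. With $\eta=\gamma\zeta/2$, output
$$y=\arg\min_y\ \tfrac12\|y-x\|_2^2+\eta\sum_{\{u,v\}}|y_u-y_v|.$$
Optimality gives $x_u=y_u+\eta\sum_ws_{uw}$. Here $s$ is antisymmetric, $|s_{uw}|\le1$, and $s_{uw}=1$ whenever $y_u>y_w$. In particular $|y_u-x_u|\le\eta N$. Together with (9), this yields (T1) and the lower bound in (T2).

If $y_u>y_v$, then $s_{uw}\ge s_{vw}$ for all $w$, with difference 1 for $w\in\{u,v\}$. Thus $y_u-y_v\le x_u-x_v-2\eta$, which gives the upper bound in (T2).

Lastly, let $\chi_u=\operatorname{sign}\Delta y_u$. If $\chi_u>\chi_w$, then $y_u-y_w$ strictly increases, so $\Delta s_{uw}\ge0$. Hence
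$$\|\Delta x\|_1\ge\sum_u\chi_u\Delta x_u=\|\Delta y\|_1+\eta\sum_{\{u,w\}}(\chi_u-\chi_w)\Delta s_{uw}\ge\|\Delta y\|_1.$$
Lemma 11 now gives (T3). ∎

## V. Online Offloading Algorithms

### A. Two Sites with Arbitrary Communication Costs

**Theorem 12.** *Offloading-2 has a randomized $O(\log^{11}n)$-competitive algorithm.*

Each task has two complementary *literals* $u,\bar u$, stating that it runs in the cloud or at the edge. Let $U$ consist of these literals, a literal $\bot$ that is always false, and its complement. Encode a placement by its true literals. Let $\mathcal M$ consist of the $\rho\in\mathcal N$ with $\rho_{uv}+\rho_{u\bar v}=1$ for all $u,v$.

As in [12], define the directed distance
$$d(u,v)=\tfrac12(\rho_{uv}+p_u-p_v)=d(\bar v,\bar u)\ge0.$$
At a placement, it indicates that $u$ is true and $v$ is false. Every request is a nonnegative combination of such indicators. Let $\bar f$ be the same combination of the $d(u,v)$.

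Thresholding $p$ cannot decide between $u$ and $\bar u$ when $p_u$ is near $1/2$. We break these ties with a family of signals, built from random subsets in the manner of Bourgain [25].

Let $\pi=\pi(\rho,r)$ with $r=1/(2\ln8N)$. A *seed* consists of the following:

- a uniform $s\in\{0,\dots,L\}$ and, given $s$, pairwise independent bits $A_v$ ($v\in U$) of mean $2^{-s}$;
- independently, four-wise independent fair bits $B_v$ ($v\in U$);
- independently, a fair sign $\chi$.

Standard hash families give $N^{O(1)}$ seeds. For each seed put
$$W_v=1+2^sA_vB_v,\qquad H_u=\ln\langle\pi_u,W\rangle,\qquad G_u=\tfrac14+\tfrac12p_u+\chi\tfrac r8H_u.$$
By Lemma 8(a), the function $rH_u/8$ is $\frac14$-Lipschitz, and it lies in $[0,1/16]$. So $G$ is a signal.

**Lemma 13.** *There is $\tau_0=\Theta(L^{-2})$, with $\tau_0\le1/(16L)$, such that for every $\rho\in\mathcal M$ and every literal $u$, a random seed satisfies $|G_u-G_{\bar u}|\ge4\tau_0$ with probability $\Omega(1/L)$.*

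*Proof.* Every point is at distance at least $1/2$ from $u$ or from $\bar u$. So $\min(\pi_{uv},\pi_{\bar uv})\le1/(8N)$, and $\nu=\pi_u-\pi_{\bar u}$ has $\|\nu\|_1\ge7/4$.

Let $m_s=2^{-s}\#\{v:|\nu_v|\ge2^{-s}\}$, which is at most 2. Entries smaller than $2^{-L}$ contribute at most 1 to $\|\nu\|_1$, so $\sum_{s\le L}m_s\ge3/8$. Given $s$, the second moment method shows that some $v$ with $|\nu_v|\ge2^{-s}$ has $A_v=1$, with probability at least $m_s/(1+m_s)\ge m_s/3$. Over the choice of $s$, this event has probability $\Omega(1/L)$.

Fix such $s$ and $A$. Then $Z=\langle\nu,W\rangle$ is an affine function of four-wise independent signs, with $\mathbb EZ^2\ge1/4$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $|Z|\ge1/4$ with conditional probability at least $3/16$.

Unconditionally, $\mathbb E\langle\pi_u+\pi_{\bar u},W\rangle=3$. By Markov's inequality, with probability $\Omega(1/L)$ we have both $|Z|\ge1/4$ and $\langle\pi_u+\pi_{\bar u},W\rangle=O(L)$. Then $|H_u-H_{\bar u}|=\Omega(1/L)$. For at least one of the two signs $\chi$, we have $|G_u-G_{\bar u}|\ge\frac r8|H_u-H_{\bar u}|$. ∎

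*Proof of Theorem 12.* Run one tracker for every seed, with $\gamma=L\tau_0/2\le1/4$. Let $A_t$ be the average of $\|\Delta y\|_1$ over the seeds. Each tracker uses bets of size $K_0=O(L^7)$, which we first convert to metric bets.

The terms $\xi_u\Delta p_u$ are metric bets already. For $|\xi|\le K_0$, concavity of the logarithm gives
$$\xi\Delta H_u\le(K_0+\xi)\frac{\langle\Delta\pi_u,W\rangle}{\langle\pi_u,W\rangle}-K_0\Delta H_u.$$
The last term telescopes. We have $\langle\pi_u,W\rangle\ge1$ and $\mathbb EW_v=3/2$. So after averaging over the seeds, the coefficient of $\Delta\pi_{uv}$ lies in $[0,3K_0]$. Lemma 8(c) then gives $A\preceq O(L^8)$ by metric bets. Choose the forecasts by Lemma 7.

To round, put $z_u=y_u-y_{\bar u}$ for each seed. By (T2), $y_u-y_v\le d(u,v)$, and therefore
$$z_u-z_v\le2d(u,v).\tag{10}$$
Draw an infinite sequence of independent *trials*, once for all rounds and independently of the forecasts. A trial consists of a seed and a uniform threshold $\tau\in[\tau_0,2\tau_0]$. Its *verdict* on $u$ is $+1$ if $z_u>\tau$, is $-1$ if $z_u<-\tau$, and is 0 otherwise. Make $u$ true if its first nonzero verdict is $+1$.

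By Lemma 13 and (T1), each verdict is nonzero with probability $\Omega(1/L)$. Complementary literals get opposite verdicts. If $p_u=1$, every verdict on $u$ is $+1$. So the rule almost surely defines a placement, makes $\bot$ false, and returns $X_0$ at time 0.

Suppose $u$ is made true and $v$ false. In the first trial where either has a nonzero verdict, the verdict on $u$ exceeds that on $v$. A single trial does this with probability at most $\mathbb E_{\rm seed}(z_u-z_v)^+/\tau_0$. Summing over the trials and using (10),
$$\Pr[u\text{ true},\ v\text{ false}]\le O(L^3)\,\mathbb E_{\rm seed}(z_u-z_v)^+\le O(L^3)\,d(u,v).$$
Thus the expected service cost of round $t$ is $O(L^3)\bar f_t(\rho_t)$.

Apply the same argument to one literal in two consecutive rounds. Its task moves with probability $O(L^3)\,\mathbb E_{\rm seed}|\Delta z_u|$, so the expected migration cost is $O(L^3)A_t$. By Lemma 7, the total expected cost is $O(L^{11})(\mathrm{OPT}+1)$. ∎

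### B. Networks of Servers

**Theorem 14.** *Offloading-Net has a randomized $O(\log k\,\log^7(nk\Lambda))$-competitive algorithm.*

*Proof.* By [26], the servers embed as the leaves of a random tree in which distances never shrink and grow by a factor $O(\log k)$ in expectation. All leaves have the same depth $h=O(\log2\Lambda)$, and the edge above a node $a$ of height $s(a)$ has length $\ell_a=2^{s(a)+1}$. We define $\ell_a$ at the root by the same formula. It suffices to achieve the ratio $O(\log^7(nk\Lambda))$ on this tree.

Let $U$ contain $\ell_a$ copies of $(i,a)$ for every task $i$ and node $a$. Add as many copies of $\bot$ as there are other points. Then $h\le L=O(\log(nk\Lambda))$. Encode a placement by the copies of those $(i,a)$ for which task $i$ lies in the subtree of $a$. The migration cost equals the size of the symmetric difference.

Let $\mathcal M$ consist of the $\rho\in\mathcal N$ in which copies have distance 0, $p_{i,\rm root}=1$, and $p_{ia}=\sum_bp_{ib}$ over the children $b$ of each internal node $a$. Extend a request by
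$$\bar f(\rho)=\sum_{i}\sum_{a\text{ leaf}}w_i(a)p_{ia}+\sum_{i,j}l_{ij}\sum_a\ell_a\,\rho_{(i,a),(j,a)}.$$

Track the signal $G=p$ with $\gamma=1/(8h)$. Then $A_t=\|\Delta y\|_1\preceq O(L^7)$ by metric bets, and Lemma 7 applies. Put $x_u=y_u-y_\bot$ and $\eta=2\gamma/N$. By (T2),
$$(1-\gamma)p_u-\eta\le x_u\le(1+\gamma)p_u,\qquad|x_u-x_v|\le2\rho_{uv}.$$
Copies have equal values, so $\sum_{i,a}\ell_a|\Delta x_{ia}|\le A_t$.

The values $x_{ia}$ are no longer additive over children, and we repair this next. Let $\vartheta=(1-\gamma)/(1+\gamma)$, let $n_a$ be the number of proper descendants of $a$, and set
$$q_{ia}=\big(\vartheta^{s(a)}x_{ia}-\eta n_a\big)^+.$$
For an internal node $a$ we have $n_a=\sum_b(n_b+1)$, and so
$$\sum_bq_{ib}\ge\vartheta^{s(a)-1}(1-\gamma)p_{ia}-\eta n_a\ge\vartheta^{s(a)}x_{ia}-\eta n_a.$$
Thus $\sum_bq_{ib}\ge q_{ia}$. Also $q_{ia}\le2p_{ia}$, and $q_{i,\rm root}\ge\frac34\cdot\frac78-\frac14>\frac14$.

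We round from the root downwards as in [13], using exponential clocks [27]. Draw an independent unit exponential $E_b$ for each node, once for all rounds. Task $i$ descends to the child $b$ that minimizes $E_b/q_{ib}$. By induction it reaches $a$ with probability at most $4q_{ia}\le8p_{ia}$. This bounds the computation cost, and shows that the rule returns $X_0$ at time 0.

Compare two descents with weight vectors $q$ and $q'$. At a common node, both select the child $b$ with probability at least $\min(q_b,q'_b)/\sum_{b'}\max(q_{b'},q'_{b'})$. Hence they split at $a$ with probability at most
$$4q_a\cdot\frac{\sum_b|q_b-q'_b|}{\sum_bq_b}\le4\sum_b|q_b-q'_b|.$$
After such a split, their leaves are at distance at most $4\ell_b$. Their expected distance is therefore at most $16\sum_b\ell_b|q_b-q'_b|$, summed over all nodes.

Applied to two tasks, this bounds the communication cost by $O(1)\bar f_t(\rho_t)$. Applied to one task in consecutive rounds, it bounds the migration cost by $16A_t$. Lemma 7 completes the proof. ∎

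In round $t$, the algorithms of Theorems 12 and 14 solve $\mathrm{poly}(N,t)$ explicit convex programs of size $\mathrm{poly}(N)$. We treat these solutions as exact and do not analyze finite precision.

### C. The Dividing Line for Two Sites

**Theorem 15.** *Let $|D|=2$. The optimal randomized competitive ratio of Offloading($\Gamma$) is $O(\log^{11}n)$ if $\Gamma$ has an NU polymorphism, and $2^{\Omega(\sqrt{\log n})}$ otherwise.*

*Proof.* The lower bound is Theorem 2. Suppose $\Gamma$ has an NU polymorphism. By Post's classification (see [28]), up to exchanging the two sites, one of the following holds:

1. Every relation of $\Gamma$ is a conjunction of clauses with at most two literals.
2. For some constant $b$, every relation is a conjunction of negative unit clauses, implications between positive literals, and positive clauses with at most $b$ literals.

Charging each clause separately changes costs by a constant factor. Case 1 then follows from Theorem 12.

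In case 2, use $U$ and $\mathcal M$ from Section V-A. Extend the cost of $\neg u$ by $p_u$, that of $u\to v$ by $d(u,v)$, and that of a positive clause by $(1-\sum p_u)^+$. Track $G=p/2$ with $\gamma=1/(16b)$, and choose the forecasts by Lemma 7. Draw one uniform $\tau\in[1/(8b),1/(4b)]$, and make a positive literal $u$ true when $y_u>\tau$.

By (T1), a positive literal made true has $p_u\ge1/(8b)$, and a violated positive clause has $\sum p_u\le5/8$. By (T2), an implication is violated with probability at most $8b\,d(u,v)$. The expected migration cost is at most $8b\|\Delta y\|_1$. The ratio is therefore $O(\log^6n)$. ∎

## VI. Conclusion

For uncapacitated sites and tasks of equal size, online offloading between the edge and the cloud has a polylogarithmic competitive ratio whatever the pairwise communication costs. The same holds for distance-proportional costs on networks of polynomial size and diameter. For two sites, near-unanimity marks exactly where such guarantees end.

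For three or more sites we have shown that near-unanimity is necessary, and we leave open whether it is sufficient. We also leave open the best exponents, and whether the dependence on task sizes and on $\Lambda$ can be removed.

## References

[1] L. Guo, J. Lin, X. Xu, P. Li, "Algorithmics and complexity of cost-driven task offloading with submodular optimization in edge-cloud environments," arXiv:2411.15687.

[2] M. Du, Y. Wang, K. Ye, C. Xu, "Algorithmics of cost-driven computation offloading in the edge-cloud environment," *IEEE Trans. Computers*, 2020.

[3] A. Borodin, N. Linial, M. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, 1992.

[4] S. Bubeck, M. Cohen, J. Lee, Y. T. Lee, "Metrical task systems on trees via mirror descent and unfair gluing," *SODA*, 2019.

[5] S. Bubeck, C. Coester, Y. Rabani, "The randomized k-server conjecture is false!," *STOC*, 2023.

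[6] M. Sellke, "Chasing convex bodies optimally," *SODA*, 2020.

[7] N. Christianson, "A linear lower bound for convex body chasing in every norm," arXiv:2610.32670.

[8] S. Bhattacharya, N. Buchbinder, R. Levin, T. Saranurak, "Chasing positive bodies," *FOCS*, 2023.

[9] N. Buchbinder, J. Naor, D. Wajc, "Chasing submodular objectives, and submodular maximization via cutting planes," arXiv:2511.13605.

[10] C. Avin, M. Bienkowski, A. Loukas, M. Pacut, S. Schmid, "Dynamic balanced graph partitioning," arXiv:1511.02074.

[11] H. Räcke, S. Schmid, R. Zabrodin, "Polylog-competitive algorithms for dynamic balanced graph partitioning for ring demands," arXiv:2304.10350.

[12] A. Agarwal, M. Charikar, K. Makarychev, Y. Makarychev, "$O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems," *STOC*, 2005.

[13] J. Kleinberg, É. Tardos, "Approximation algorithms for classification problems with pairwise relationships," *J. ACM*, 2002.

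[14] V. Dalmau, A. Krokhin, R. Manokaran, "Towards a characterization of constant-factor approximable finite-valued CSPs," arXiv:1610.01019.

[15] I. DeHaan, N. Huang, E. Lee, "On the constant-factor approximability of minimum cost constraint satisfaction problems," arXiv:2507.08693.

[16] A. Kazda, M. Kozik, R. McKenzie, M. Moore, "Absorption and directed Jónsson terms," in *Don Pigozzi on Abstract Algebraic Logic, Universal Algebra, and Computer Science*, 2018.

[17] L. Barto, "Finitely related algebras in congruence distributive varieties have near unanimity terms," *Canad. J. Math.*, 2013.

[18] P. Zhang, J.-Y. Cai, L. Tang, W. Zhao, "Approximation and hardness results for label cut and related problems," *J. Comb. Optim.*, 2011.

[19] V. Vovk, A. Takemura, G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[20] B. H. Zhang et al., "Expected variational inequalities," *ICML*, 2025.

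[21] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, 1964.

[22] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. AMS*, 1938.

[23] K. Ball, E. Carlen, E. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, 1994.

[24] T. Hocking, A. Joulin, F. Bach, J.-P. Vert, "Clusterpath: an algorithm for clustering using convex fusion penalties," *ICML*, 2011.

[25] J. Bourgain, "On Lipschitz embedding of finite metric spaces in Hilbert space," *Israel J. Math.*, 1985.

[26] J. Fakcharoenphol, S. Rao, K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *JCSS*, 2004.

[27] N. Buchbinder, J. Naor, R. Schwartz, "Simplex partitioning via exponential clocks and the multiway cut problem," *STOC*, 2013.

[28] N. Creignou, P. Kolaitis, B. Zanuttini, "Structure identification of Boolean relations and plain bases for co-clones," *JCSS*, 2008.
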